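# Square-Root Bounds for Updating the $Q_n$ Estimator by Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact computation of the $Q_n$ and the Hodges–Lehmann estimator in a moving window of width $n$ by comparisons of pairwise differences or sums. For i.i.d. noise of any distribution, expected amortized time $\mathcal O(\sqrt n\log n)$ per update suffices. Conversely, under one fixed contaminated normal distribution, every such algorithm needs $\Omega(\sqrt n/\log^3 n)$ expected comparisons per observation over the first $2n$ observations. This refutes the $\mathcal O(\log n)$ bound previously stated for stationary noise. For worst-case series of any length at least $2n$, the optimal expected number of comparisons per update is also $\sqrt n$ up to logarithmic factors.

## 1 Introduction

A monitoring system that sets its alarm thresholds from the data needs a new estimate of the noise level after every measurement. The $Q_n$ estimator of Rousseeuw and Croux (1993) suits this task, since it combines a breakdown point of 50% with a Gaussian efficiency of 82%. It is an order statistic of all pairwise differences, however, and each move of a window of width $n$ replaces $n-1$ of them.

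Computation from scratch takes $\mathcal O(n\log n)$ time (Johnson and Mizoguchi (1978), Croux and Rousseeuw (1992)). Nunkesser, Schettlinger and Fried (2008), building on Smid (1991), keep a buffer of differences near the current solution. Their method also covers the Hodges–Lehmann estimator (HL). They note a lower bound of $\Omega(\log n)$ per update, and their Theorem 1 states an expected amortized time of $\mathcal O(\log n)$ for a constant signal with stationary noise. This bound is still quoted (Nunkesser (2026)). Later exact algorithms take $\mathcal O(n)$ time (Cafaro et al. (2021)) or $\mathcal O(n\log n)$ time (Nunkesser (2026)) per update.

We show that the logarithmic bound is false and that, for comparison algorithms, the correct order is $\sqrt n$ up to logarithmic factors. A buffer of linear size costs $\Omega(n)$ per update even for Gaussian noise. A buffer that adapts its size achieves expected amortized time $\mathcal O(\sqrt n\log n)$ for all i.i.d. noise, and $\mathcal O(\sqrt n\log^3n)$ for stationary noise with summable strong mixing coefficients.

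Our main result is the converse. Suppose an algorithm inspects the data only through signs of linear contrasts of at most four observations, with finitely many coefficient vectors for each $n$. This includes all the algorithms above. Then it needs $\Omega(n^{3/2}/\log^3 n)$ expected tests on $2n$ i.i.d. observations from a suitable contaminated normal distribution. The algorithm may be randomized, may err with probability $1/3$, and may receive all observations in advance. Computation other than the tests is free. Hence the bound rests on no complexity hypothesis and is unaffected by algebraic speed-ups such as that of Alman and Vassilevska Williams (2026) for 3SUM.

The proof uses widely separated scales and perturbations that reverse a single relation. This method comes from lower bounds for sorting sums and for linear degeneracy testing (Fredman (1976), Dietzfelbinger (1989), Erickson (1999)). There, every relation is part of the question asked. Here we must make nearly $n^{3/2}$ relations decisive for only $n+1$ outputs, and do so on random input.

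Section 2 gives the update algorithm. Section 3 proves the lower bound and treats arbitrary data. Section 4 discusses what remains open.

## 2 An update algorithm with an adaptive buffer

Let $x_1,\dots,x_N$ be a time series and $W_t=\{t-n+1,\dots,t\}$ the window at time $t\ge n$. Up to a known factor, each estimator is the $k$th smallest value $q_t$ of a function $h(x_i,x_j)$ over the *pairs* in $W_t$:

- For the $Q_n$, the pairs are $i<j$, $h(x,y)=|x-y|$, and $k=\binom{\lfloor n/2\rfloor+1}{2}$.
- For the HL estimator, the pairs are $i\le j$, $h(x,y)=x+y$, and $k=\lceil n(n+1)/4\rceil$, which gives the lower median.

Let $R_t(z)$ and $R_t^-(z)$ count the pairs in $W_t$ with value $\le z$ and $<z$, respectively. For independent $X,X'$ with distribution $F$ we write
$$\psi_z(x)=P\big(h(x,X')\le z\big),\qquad H(z)=P\big(h(X,X')\le z\big).$$

The argument of Nunkesser et al. (2008) uses a buffer of $\mathcal O(n)$ values. It concludes that no recomputation is expected because the solution moves by zero positions on average. But the standard deviation of one move is of order $n$.

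**Proposition 1.** *Let the $x_i$ be i.i.d. standard normal and let $b$ be a constant. Suppose a buffer holds at most $bn$ consecutive order statistics of the pair values, including $q_t$, and its range of values grows only at recomputations from scratch. Then the expected amortized time per update is $\Omega(n)$.*

*Proof.* Fix $\tau$ and let $n\to\infty$. By the Glivenko–Cantelli theorem, uniformly in $z$,
$$\frac{R_{t+\tau}(z)-R_t(z)}{n}=\sum_{j=1}^{\tau}\big(\psi_z(x_{t+j})-\psi_z(x_{t-n+j})\big)+o_P(1).$$
Put $z=q_{t+\tau}$. Then $R_{t+\tau}(z)=k$, and $z$ converges in probability to the population quantile. Since $\psi_z$ is Lipschitz in $z$, the ratio $(k-R_t(q_{t+\tau}))/n$ converges in law to a sum of $\tau$ i.i.d. nondegenerate variables.

For a large constant $\tau$ and all large $n$, this ratio exceeds $b$ in absolute value with probability at least $1/2$. In that case $q_{t+\tau}$ lies outside the range of the buffer at time $t$. A recomputation, which costs $\Omega(n)$, then occurs within these $\tau$ updates. □

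### 2.1 Online algorithm

We keep the buffer but let the data determine its size. Its typical share of the pairs will be $n^{-1/2}$, as in the one-pass median algorithm of Munro and Paterson (1980).

The state consists of a size parameter $s$, thresholds $L\le U$, and the four counts $R_t^-(L)$, $R_t(L)$, $R_t^-(U)$, $R_t(U)$. The buffer $\mathcal B$ contains the pairs with value *strictly* between $L$ and $U$, so ties cannot inflate it. The window and $\mathcal B$ are stored in balanced search trees with subtree sizes. We work in *phases* of $n$ updates. Each phase starts by setting $s=n$ and rebuilding.

**Rebuild**

1. Let $L$ and $U$ be the pair values of ranks $k-s$ and $k+s$. Use $-\infty$ or $+\infty$ if the rank does not exist.
2. Compute the four counts and fill $\mathcal B$.

**Update**

1. Remove the oldest observation and its pairs in $\mathcal B$. Add the new observation and its pairs with value in $(L,U)$. Adjust the counts.
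2. Unless $R_t^-(L)<k\le R_t(U)$, double $s$ and rebuild.
3. Return $L$ if $k\le R_t(L)$, and otherwise $U$ if $k>R_t^-(U)$. In the remaining case return the element of rank $k-R_t(L)$ in $\mathcal B$.

Step 2 ensures $L\le q_t\le U$, so the output is always exact. The partners of an observation with pair value in a given interval form at most two ranges of the sorted window. Step 1 therefore costs $\mathcal O(\log n)$, plus $\mathcal O(\log n)$ for each pair that enters or leaves $\mathcal B$. A rebuild finds $L$ and $U$ in $\mathcal O(n\log n)$ time by the algorithm of Johnson and Mizoguchi (1978); see Lemma 1 of Nunkesser et al. (2008). It stores fewer than $2s$ pairs, so it costs $\mathcal O(s\log n)$ in total.

### 2.2 Running time

Number the observations used in a phase as $x_1,\dots,x_{2n}$. For any distribution function $F$, which the algorithm need not know, put
$$\Delta=\max_{t\le2n}\ \sup_z\big|\#\{i\le t:x_i\le z\}-tF(z)\big|.$$

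**Theorem 1.** *A phase takes $\mathcal O(n(1+\Delta)\log n)$ time and $\mathcal O(n(1+\Delta))$ space. For $N\ge2n$, the expected amortized time per update is*

*(a) $\mathcal O(\sqrt n\log n)$ for i.i.d. observations, uniformly over all distributions;*

*(b) $\mathcal O(\sqrt n\log^3n)$ for each strictly stationary series whose strong mixing coefficients satisfy $\sum_j\alpha(j)<\infty$.*

*Proof.* Let $I\subseteq\{1,\dots,2n\}$ be an interval of indices and $\nu$ the counting measure of $(x_i)_{i\in I}$. The measures $\nu$ and $|I|F$ differ by at most $4\Delta$ on every real interval. All sections of the set $\{h\le z\}$ are intervals. Replacing the two factors of $\nu\otimes\nu$ one at a time and correcting for the diagonal gives
$$\Big|\#\{\text{pairs in }I\text{ with value}\le z\}-\tfrac12|I|^2H(z)\Big|\le|I|(4\Delta+1).\tag{1}$$
The same holds with $<z$ and $H(z-)$. Put $D=n(4\Delta+1)$.

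By (1), $R_t(z)$ and $R_t^-(z)$ vary by at most $2D$ during the phase. Directly after a rebuild, $R_t^-(L)<k-s$ if $L$ is finite, and $R_t(U)\ge k+s$ if $U$ is finite. So no doubling occurs once $s\ge2D$, and $s<4D$ throughout. Since $s$ grows geometrically, all rebuilds together store $\mathcal O(D)$ pairs and cost $\mathcal O(D\log n)$.

Directly after a rebuild we also have $R_t(L)\ge k-s$ and $R_t^-(U)\le k+s$. By (1), every interval $(L,U)$ of the phase is thus contained in the interval
$$Z=\{z:\ \tfrac12n^2H(z-)\ge k-5D,\ \ \tfrac12n^2H(z)\le k+5D\}.$$
Its mass under $H$ is at most $20D/n^2$. Applying (1) to $I=\{1,\dots,2n\}$ shows that at most $44D$ pairs have value in $Z$. Step 1 inserts each pair at most once, and deletions can be charged to insertions. This proves the first claim.

(a) Let $F$ be the common distribution. The supremum in the definition of $\Delta$ is a submartingale in $t$. At $t=2n$ it exceeds $y$ with probability at most $2e^{-y^2/n}$ (Massart (1990)). Doob's inequality gives $E\Delta^2\le8n$.

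(b) We use a dyadic argument with random signs, as in Rio (2017). Let $F$ be the marginal distribution. Take i.i.d. uniform $v_i$ independent of the data and set $y_i=F(x_i-)+v_i(F(x_i)-F(x_i-))$. The $y_i$ are uniform, and almost surely $x_i\le z$ is equivalent to $y_i\le F(z)$. Integrating out the $v_i$ gives $|\mathrm{Cov}(\chi(y_i),\chi(y_j))|\le4\alpha(|i-j|)$ for $i\ne j$ and $|\chi|\le1$.

For dyadic intervals $I\subseteq\{1,\dots,2n\}$ and $J\subseteq(0,1]$, let $Y(I,J)$ be the centred number of $i\in I$ with $y_i\in J$. Fix the lengths of $I$ and $J$, and let $\chi$ take independent random signs on the intervals $J$. Then
$$\sum_JE\,Y(I,J)^2=E_\chi\mathrm{Var}\sum_{i\in I}\chi(y_i)=\mathcal O(|I|).$$
Summing over $I$ yields $E\max_{I,J}|Y(I,J)|=\mathcal O(\sqrt n)$ for this pair of lengths.

Round $F(z)$ up or down to a dyadic grid of mesh between $1/(4n)$ and $1/(2n)$. This changes $tF(z)$ by at most one. For a grid point $y$, the set $\{1,\dots,t\}\times(0,y]$ splits into dyadic rectangles, at most one for each of $\mathcal O(\log^2n)$ pairs of lengths. Hence $E\Delta=\mathcal O(\sqrt n\log^2n)$. □

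## 3 A lower bound for the $Q_n$ and the HL estimator

A *test* returns the sign of a linear combination $\sum_j\gamma_jx_j$ of at most four observations, where $\sum_j\gamma_j=0$. It *involves* the observations with nonzero coefficient. For each $n$ we fix a finite set $T_n\subset\mathbb R^4$ of admissible coefficient vectors. We may assume $(1,-1,0,0)\in T_n$.

A *test algorithm* may be randomized and accesses the series only through admissible tests, on any observations and in any order. For each $t$ it names a pair in $W_t$ with value $q_t$. On every input, the whole list must be correct with probability at least $2/3$. We count only tests.

A *comparison algorithm* compares only observations, their pairwise differences or their pairwise sums. It is a test algorithm with coefficients in $\{0,\pm1,\pm2\}$. The algorithm of Section 2 is of this kind.

### 3.1 The noise distribution

We place outliers so that the pair values near $q_t$ fall into about $n$ tight classes, each with about $\sqrt n$ members. Lines in a finite plane will prevent a test from checking many members at once. For a prime $p$ and $0\le r<p$ let
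$$\Lambda_r=\{(v,\ rv\bmod p):0\le v<p\}\subset\mathbb Z^2 .$$

**Lemma 1.** *Let $r\ne r'$. A nonzero difference of two points of $\Lambda_r$ and a nonzero difference of two points of $\Lambda_{r'}$ are linearly independent over $\mathbb R$. In particular, $(a,b)\mapsto a+b$ is injective on $\Lambda_r\times\Lambda_{r'}$.*

*Proof.* The first coordinates $v,v'$ of the two differences are nonzero modulo $p$. Their determinant is congruent to $vv'(r'-r)$ and so is not zero. □

Fix $0<\varepsilon\le1/10$. The outliers come in *levels* $\ell=1,2,\dots$. Level $\ell$ has weight $w_\ell$ proportional to $\ell^{-3/2}$, with $\sum_\ell w_\ell=\varepsilon$. Choose a prime $p_\ell\in(2^\ell,2^{\ell+1})$ and put $m_\ell=\lceil w_\ell^22^\ell\rceil$, so that $2m_\ell\le p_\ell$. We omit the index $\ell$ where possible.

A level has $m$ *groups*. Group $i$ has two *sides*, $A_i=\Lambda_{2i-2}$ and $B_i=\Lambda_{2i-1}$, regarded as disjoint copies. Their elements are called *sites*.

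Each level also has a large ratio $K=K_\ell$, increasing in $\ell$. We require finitely many lower bounds on $K_\ell$ below. They depend only on $\ell$ and on the sets $T_n$ with $n<4^{\ell+1}$. Starting from $\zeta_0=1$, define the small scales of level $\ell$ by letting
$$\zeta_{\ell-1},\ \beta,\ \rho_1,\ \rho_2,\ \lambda_m,\ \dots,\ \lambda_1,\ \zeta_\ell$$
be a geometric sequence with ratio $1/K$. The *centres* $u_1,\dots,u_m$ grow geometrically with ratio $K$. Here $u_1$ is $K$ times the last centre of the preceding level, or $u_1=K$ if $\ell=1$.

For $v\in\mathbb R^2$ put $\rho(v)=\rho_1v_1+\rho_2v_2$ and $f(v)=\|v\|^2+1$. For the $Q_n$ let $\sigma=-1$ and $\theta\in[1/10,1]$. For the HL estimator let $\sigma=1$ and $\theta\in[-1,1]$. The sites $a\in A_i$ and $b\in B_i$ receive the positions
$$\sigma\big(-u_i+\rho(a)+\lambda_if(a)\big)\qquad\text{and}\qquad u_i+\theta+\beta+\rho(b)+\lambda_if(b).\tag{2}$$

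An observation from $F$ is standard normal with probability $1-\varepsilon$. It comes from any given site of level $\ell$ with probability $w/(2mp)$. In that case it equals the position of the site plus an independent uniform variable on $[0,\zeta_\ell]$. Thus $F$ has a density, and all outliers exceed $10$ in absolute value.

It remains to choose $\theta$. The probability $P(h(X,X')\le\theta)$, in which $F$ also depends on $\theta$, is continuous in $\theta$ by dominated convergence. Both observations are normal with probability at least $0.81$. For the $Q_n$, the probability is therefore below $0.24$ at $\theta=1/10$ and above $0.42$ at $\theta=1$. For the HL estimator, it is below $0.39$ at $\theta=-1$ and above $0.61$ at $\theta=1$. We fix $\theta$ with $H(\theta)=1/4$ or $H(\theta)=1/2$, respectively. In both cases
$$k=\tfrac12n^2H(\theta)+\mathcal O(n).\tag{3}$$

### 3.2 Perturbing a single cell

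Let $n$ be large and choose $\ell$ with $4^\ell\le n<4^{\ell+1}$. Parameters without a level index now refer to this level. Let $x=(x_1,\dots,x_{2n})$ be i.i.d. from $F$, each observation labelled with its origin. An observation is *coarse* if it is normal or comes from a level below $\ell$.

We call $x$ *generic* if the following conditions hold.

1. The observations are distinct, and so are the pair values.
2. Every admissible test that involves a coarse observation has absolute value at least $\beta$.
3. No pair containing a coarse observation has its value in $[\theta,\theta+2\beta]$.

Condition 1 holds almost surely. Given the labels, the observations are independent, and the coarse ones have densities at most $1/\zeta_{\ell-1}=1/(K\beta)$. So each of the finitely many requirements in 2 and 3 fails with probability at most a constant, depending on $T_n$, times $1/K$. We take $K\ge4^{\ell+1}$ so large that $x$ is generic with probability at least $1-1/n$.

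A *cell* is a triple $(i,a,b)$ of level $\ell$ with $a\in A_i$ and $b\in B_i$. Its *class* is $a+b$. There are fewer than $4p^2$ classes. By Lemma 1, a class contains at most one cell of each group.

A pair consisting of an observation from $a$ and one from $b$ is a *matched pair* of this cell. Up to an error of at most $2\zeta_\ell$, its value is
$$\theta+\beta+\rho(a+b)+\lambda_i\big(f(a)+f(b)\big).\tag{4}$$
For large $K$ these values lie within $\beta/4$ of $\theta+\beta$. They are ordered first by class, with gaps of at least $\rho_2/2$, and within a class by the group index.

Put $z_0=\theta+\beta/2$. If $x$ is generic, no other pair has its value in $(z_0,\theta+2\beta]$. For pairs containing a coarse observation this is condition 3. Pairs from opposite sides of one group of a level above $\ell$ have values in $(\theta,z_0)$. By (2), all remaining pairs have values at distance more than $1/20$ from $\theta$.

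A cell $e$ is *critical* if, at some time $t$ with $n\le t\le2n$, it has a matched pair in $W_t$ and $q_t$ is attained in a cell of the same class with a smaller group index.

For $e=(i,a^*,b^*)$ we define a perturbed series $x^e$. In (2), replace
$$f(a)\ \text{ by }\ \|a-a^*\|^2-\tfrac14\ \text{ on }A_i,\qquad f(b)\ \text{ by }\ \|b-b^*\|^2-\tfrac14\ \text{ on }B_i,$$
and move every observation of group $i$ along with its site. Three properties matter:

- Each observation moves by $\mathcal O(p^2\lambda_i)$, which is negligible compared with $\rho_2$.
- On each side, the displacement is an affine function of the site.
- The factor of $\lambda_i$ in (4) becomes $-1/2$ for $e$ and is at least $1/2$ for every other cell of group $i$.

**Lemma 2.** *Let $x$ be generic.*

*(a) If $e$ is critical, no output list is correct for both $x$ and $x^e$.*

*(b) An admissible test has different signs on $x$ and $x^e$ for at most one cell $e$. If it involves fewer than four observations, there is no such cell.*

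*Proof.* (a) Take a time $t$ at which $e$ is critical. Exactly one pair attains $q_t$ in $x$. It belongs to another group and keeps its value. By (4), the pairs of $e$ move from above this value to below it. No other pair crosses it, because the moves are small and $e$ is the only cell of its group in this class. So in $x^e$ at least $k$ pairs of $W_t$ are strictly smaller, and the pair is no longer a correct answer.

(b) Suppose the sign of $\sum_j\gamma_jx_j$ changes for $e=(i,a^*,b^*)$. By condition 2, the test involves no coarse observation. Let $v_j$ be the site of $x_j$. Put $\tilde\gamma_j=\sigma\gamma_j$ on $A$-sides and $\tilde\gamma_j=\gamma_j$ on $B$-sides. For a group $g$ of any level, let $\Gamma_g^A$ and $\Gamma_g^B$ be the sums of the $\tilde\gamma_j$ on its two sides. By (2), the value of the test is
$$\sum_gu_g(\Gamma_g^B-\Gamma_g^A)+\theta\sum_g\Gamma_g^B+\beta\sum_{g\text{ of level }\ell}\Gamma_g^B+\rho\Big(\sum_{j\text{ of level }\ell}\tilde\gamma_jv_j\Big)+\text{remainder}.$$
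Only the remainder depends on the perturbation, and it is $\mathcal O(p^2\lambda_m\max_j|\gamma_j|)$.

The coefficients of $u_g,\theta,\beta,\rho_1,\rho_2$ lie in a finite set determined by $T_n$ and $p$. For large $K$, the largest scale with a nonzero coefficient therefore fixes the sign. For the HL estimator $\theta$ may be small, but there its coefficient vanishes whenever those of all $u_g$ do, because $\sum_j\gamma_j=0$. Since the sign changes, all these coefficients vanish:
$$\Gamma_g^A=\Gamma_g^B=:\Gamma_g\ \text{ for all }g,\qquad\sum_g\Gamma_g=0,\qquad\sum_{g\text{ of level }\ell}\Gamma_g=0,\qquad\sum_{j\text{ of level }\ell}\tilde\gamma_jv_j=0.\tag{5}$$
By the first equation, no group contributes exactly one observation. So the test involves either group $i$ alone, or two observations of group $i$ and two of one other group $g$.

Suppose first that $\Gamma_i=0$. Then the coefficients sum to zero on every side involved. Hence either just one side is involved, or two sides with two observations each. In the second case, the sum $\sum\tilde\gamma_jv_j$ over a side is a multiple of a difference of two of its sites. In both cases, the last equation of (5) and Lemma 1 show that this sum vanishes on each side of level $\ell$ separately. An affine displacement on a side then leaves the value of the test unchanged, which is a contradiction.

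Thus $\Gamma_i\ne0$. By (5), a second group $g$ is involved, it has level $\ell$, and $\Gamma_g=-\Gamma_i$. Each of the four sides contributes one observation. The test is $\Gamma_i$ times the difference of the values of two matched pairs, from cells $(i,a,b)$ and $(g,a',b')$. The last equation of (5) says that $a+b=a'+b'$.

By (4), the sign is now fixed by the term with the larger of $\lambda_i$ and $\lambda_g$. It can change only if $i>g$ and $(a,b)=(a^*,b^*)$. So the test involves four observations and determines $e$. □

### 3.3 Counting critical cells

We show next that $q_t$ visits $\Omega(n)$ different classes in expectation. From now on, constants $c,C>0$ may depend on $\varepsilon$ but not on $n$, and may change from line to line.

Put $r_t=k-R_t(z_0)$. If $x$ is generic and $r_t$ lies between $1$ and the number of matched pairs in $W_t$, then $q_t$ is the value of the $r_t$th smallest matched pair.

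We draw the randomness of $r_t$ from the observations in $S=[-2.1,-2]$, all of which are normal. Every pair within $S$ has value at most $z_0$. Write $\psi=\psi_{z_0}$ and let $\varphi$ be the normal density. On $S$, the derivative $\psi'(x)$ equals $(1-\varepsilon)(\varphi(x+z_0)-\varphi(x-z_0))$ for the $Q_n$ and $-(1-\varepsilon)\varphi(z_0-x)$ for the HL estimator. In both cases
$$|\psi'|\ge c\quad\text{on }S.\tag{6}$$

We need the following case of an inequality of Kesten (1969). If $\nu\ge1$ i.i.d. integer-valued variables have no atom larger than $\kappa\le1/2$, then their sum has no atom larger than $C\kappa/\sqrt\nu$.

**Lemma 3.** *Let $n\le t\le 2n$, $1\le\tau\le n$, and $J=\{j:t-\tau<j\le t,\ x_j\in S\}$. Let $\mathcal G$ be the $\sigma$-field generated by $J$ and the labelled observations with index outside $J$. If $Y$ is a $\mathcal G$-measurable set of at most $y$ integers, then*
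$$P(r_t\in Y)\le C\Big(\frac{y}{n\sqrt\tau}+\frac1n+e^{-c\tau}\Big).$$

*Proof.* For $v\in S$ let $g(v)$ count the $j\in W_t$ with $x_j\notin S$ and $h(v,x_j)\le z_0$. Given $\mathcal G$, the function $g$ is fixed, and the $x_j$ with $j\in J$ are i.i.d. normal conditioned on $S$. Moreover, $r_t$ equals a constant minus $\sum_{j\in J}g(x_j)$.

Let $V,V'$ be two further independent normal variables conditioned on $S$, and put $\kappa=P(g(V)=g(V')\mid\mathcal G)$. For fixed $v,v'\in S$ at distance $d$, the difference $g(v)-g(v')$ is unconditionally a sum of $n$ i.i.d. terms in $\{-1,0,1\}$. By (6), their mean is at least $cd$ in absolute value. Their second moment is at most $Cd$. Bernstein's inequality gives $P(g(v)=g(v'))\le2e^{-cnd}$. Integrating over $v$ and $v'$ yields $E\kappa\le C/n$.

Given $\mathcal G$, the sum $g(V)+g(V')$ has no atom larger than $\kappa$, by the Cauchy–Schwarz inequality. Combine the terms $g(x_j)$ into $\nu=\lfloor|J|/2\rfloor$ such sums. If $\kappa\le1/2$ and $\nu\ge c\tau$, Kesten's inequality gives $P(r_t\in Y\mid\mathcal G)\le Cy\kappa/\sqrt\tau$. Finally, $P(\kappa>1/2)\le C/n$ by Markov's inequality, and $P(\nu<c\tau)\le Ce^{-c\tau}$ for small $c$ by Chernoff's bound. □

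**Lemma 4.** *Let $M$ be the number of critical cells if $x$ is generic, and $M=0$ otherwise. Then $EM\ge cn^{3/2}/\log^3n$ for all large $n$.*

*Proof.* A site of level $\ell$ has on average $\mu=nw/(2mp)$ observations in a window. Our parameters satisfy
$$p=\Theta(\sqrt n),\qquad m=\Theta(\sqrt n/\log^3n),\qquad\mu=\Theta(\log^{3/2}n),\qquad m\mu^2=\Theta(\sqrt n).$$
Let $\mathcal E_t$ be the event that every site of level $\ell$ has between $\mu/2$ and $2\mu$ observations in $W_t$. By Chernoff's bound, $P(\mathcal E_t)=1-o(1)$. On $\mathcal E_t$, every cell has between $1$ and $4\mu^2$ matched pairs in $W_t$. Their total number is at least $mp^2\mu^2/4\ge c_0n^{3/2}$ for a constant $c_0>0$.

*The solution is often a matched pair.* Two independent observations come from opposite sides of one group of level $j$ with probability $w_j^2/(2m_j)\le2^{-j}$. Apart from such pairs with $j>\ell$, only pairs with a coarse member can have a value in $(\theta,z_0]$. Hence
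$$0\le H(z_0)-H(\theta)\le\sum_{j>\ell}2^{-j}+C/K\le Cn^{-1/2}.$$
With (3) this gives $|Er_t|\le Cn^{3/2}$.

By the decomposition of Hoeffding (1948), $r_t-Er_t$ equals $-(n-1)\sum_{j\in W_t}(\psi(x_j)-H(z_0))$ plus a remainder with second moment $\mathcal O(n^2)$. The summands are bounded, and by (6) their variance is bounded away from zero. Lyapunov's theorem shows that $r_t$ is asymptotically normal with standard deviation $\Theta(n^{3/2})$. So there is a constant $c_1>0$ with
$$P(1\le r_t\le c_0n^{3/2})\ge c_1$$
for all large $n$.

*It often has many cells above it.* Let $\eta>0$ be a small constant. Call a cell *high* if its class contains fewer than $\eta m$ cells with larger group index. Call a time $t$ *good* if $\mathcal E_t$ holds, $1\le r_t\le c_0n^{3/2}$, and the $r_t$th smallest matched pair in $W_t$ is not in a high cell. Denote the class of this pair by $\pi_t$.

On $\mathcal E_t$, the pairs of high cells occupy at most $4p^2\lceil\eta m\rceil\cdot4\mu^2\le C\eta n^{3/2}$ ranks among the matched pairs. These ranks and the event $\mathcal E_t$ depend only on outliers. By Lemma 3 with $\tau=n$, the probability that $\mathcal E_t$ holds and $r_t$ is such a rank is at most $C\eta+o(1)$. For small $\eta$, each $t$ is therefore good with probability at least $c_1/2$.

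*It rarely returns to a class.* Let $n\le t'<t\le2n$ and $\tau=t-t'$. If $t'$ is good and $\mathcal E_t$ holds, let $Y$ be the set of ranks that class $\pi_{t'}$ occupies among the matched pairs of $W_t$. Otherwise let $Y=\emptyset$. This set depends only on the outliers and on $x_1,\dots,x_{t'}$, and $|Y|\le4m\mu^2\le C\sqrt n$. Lemma 3 gives
$$P(t'\text{ and }t\text{ are good},\ \pi_{t'}=\pi_t)\le C\Big(\frac1{\sqrt{n\tau}}+\frac1n+e^{-c\tau}\Big).\tag{7}$$

Let $G_1$ be the number of good times and $G_0$ the number of distinct classes $\pi_t$ at good times. Let $G_2$ count the ordered pairs of good times with the same class, including equal times. We have $EG_1\ge c_1n/2$, and summing (7) gives $EG_2\le Cn$. By the Cauchy–Schwarz inequality, $G_1\le\sqrt{G_0G_2}$ and
$$EG_0\ge(EG_1)^2/EG_2\ge cn.$$
If $x$ is generic, each of these $G_0$ classes contains at least $\eta m$ critical cells. Nongeneric series contribute at most $(n+1)/n$ to $EG_0$. Hence $EM\ge\eta m(cn-2)$. □

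**Theorem 2.** *Fix either estimator, finite coefficient sets $T_n$, and $0<\varepsilon\le1/10$. There are a constant $c>0$ and a distribution $F=(1-\varepsilon)N(0,1)+\varepsilon G$ with a density, neither depending on $n$, with the following property. For all large $n$, every test algorithm with these coefficient sets makes an expected number of at least*
$$c\,n^{3/2}/\log^3n$$
*tests on $2n$ i.i.d. observations from $F$. In particular, one $F$ serves for all comparison algorithms.*

*Proof.* Fix a generic $x$ and a critical cell $e$. Run the algorithm on $x$ and on $x^e$ with the same random choices. Unless the run on $x$ makes a test that distinguishes the two series, the outputs agree, and one of them is wrong by Lemma 2(a). The two error probabilities add up to at most $2/3$. So a distinguishing test is made with probability at least $1/3$.

By Lemma 2(b), different cells require different tests. The expected number of tests on $x$ is therefore at least $M/3$. Lemma 4 completes the proof. □

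### 3.4 Arbitrary data

For worst-case data, the lower bound persists over series of any length. It is matched, up to logarithmic factors, by an adaptation of the block method of Grønlund and Pettie (2018), which rests on an observation of Fredman (1976).

**Theorem 3.** *Fix either estimator, let $n$ be large, and let $N\ge2n$.*

*(a) Every test algorithm makes $\Omega(N\sqrt n/\log^3n)$ expected tests on some series of length $N$.*

*(b) There is an always correct randomized online algorithm that makes $\mathcal O(N\sqrt n\log^{3/2}n)$ expected comparisons on every series. Its other operations are not counted.*

*Proof.* (a) By Lemma 4, some generic $x$ has $\Omega(n^{3/2}/\log^3n)$ critical cells. Concatenate transformed copies $\nu_jx+\omega_j$, where $0<\nu_1<\omega_1<\nu_2<\omega_2<\cdots$ grows sufficiently fast, and truncate at length $N$. We perturb one critical cell in one complete copy. Lemma 2(a) applies to the windows inside that copy, and Lemma 2(b) applies to tests inside it.

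Consider a test that involves several copies, and let $j$ be the last of them. If its coefficients on copy $j$ do not sum to zero, then $\omega_j$ fixes the sign. Otherwise the remaining coefficients also sum to zero, so copy $j$ contributes exactly two observations. Their order fixes the sign, and by Lemma 2(b) no perturbation changes that order.

Thus each test detects at most one perturbation. The argument for Theorem 2 now applies to the critical cells of all $\lfloor N/(2n)\rfloor$ complete copies together.

(b) Put $d=\lceil\sqrt{n\log n}\rceil$. Every $n$ updates, cut the sorted window into consecutive runs of at most $d$ observations, using $\lceil n/d\rceil$ runs. In between, insert each new observation into its run, and halve a run when it reaches size $2d$. There are always $\mathcal O(n/d)$ runs. Maintain one sorted list of all signed differences within runs. This takes $\mathcal O(d\log n)$ amortized comparisons per update.

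The runs divide the matrix $(x_{(i)}+\sigma x_{(j)})$ of the sorted window into blocks. Comparing two entries of one block amounts to comparing two differences within runs. So the order inside every block is already known.

The matrix has monotone rows and columns. For any pair value $z$, only $\mathcal O(n/d)$ blocks therefore contain both entries $\le z$ and entries $>z$. Two staircase walks, through the block minima and the block maxima, classify all blocks with $\mathcal O(n/d)$ comparisons. A binary search in each mixed block then identifies all entries $\le z$. The entries $<z$ are found in the same way.

Hence $\mathcal O((n/d)\log n)$ comparisons partition all pair values around $z$. Selection with uniformly random pivots finds $q_t$ in $\mathcal O(\log n)$ expected rounds. The total per update is $\mathcal O(d\log n+(n/d)\log^2n)=\mathcal O(\sqrt n\log^{3/2}n)$. □

## 4 Conclusions

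For comparison algorithms and the least favourable i.i.d. noise, the expected amortized time for updating the $Q_n$ or the HL estimator is $\sqrt n$ up to logarithmic factors. A buffer attains this order once it is allowed to hold about $n^{3/2}$ pairs. An arbitrarily small fixed fraction of outliers suffices for the lower bound.

Some questions remain outside these results. Theorem 2 counts all tests on the first $2n$ observations, including initialization. It does not exclude a smaller average over much longer i.i.d. series, and it does not cover purely normal noise. It also does not cover algorithms that round or hash the data. Some limit on the length of tests is necessary, since Kane, Lovett and Moran (2019) sort all pairwise sums offline with $\mathcal O(n\log^2n)$ tests on eight numbers each. Finally, we do not know whether the comparison count of Theorem 3(b) can be attained as a running time.
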